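# On the price of stability in greedy approximation with restricted depth search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ill-conditioning in $m$-term approximation cannot always be removed by passing to a polynomially larger dictionary, even in Hilbert space. For every $r>0$ we construct a compact set on which the Restricted Weak Chebyshev Greedy Algorithm, with a suitable dictionary and search depth $m^{33}$, attains the entropy rate $m^{-r}$. For every dictionary and every polynomial depth, $m$-term approximants whose coefficients have $\ell_2$-norm $O(\|f\|)$ have worst-case error at least of order $m^{-2r/3}$ on this set. This includes matching pursuit. The same lower bound holds for the worst realization of the approximate Chebyshev algorithm with weakness parameter $t<1$ and tolerances of order $1/m$. The gap comes from a tensor whose border rank is smaller than the inverse square of its injective norm.

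## 1. Introduction

Let $H$ be a real, separable, infinite-dimensional Hilb&#8203;ert space. A *dictionary* is a system $\mathcal D=\{\pm\psi_j\}_{j=1}^\infty$ in the unit ball of $H$ with dense span. Put $\mathcal D(N):=\{\pm\psi_j\}_{j\le N}$, and let $A_1(\mathcal D(N))$ be the convex hull of this set. Fix a weakness parameter $t\in(0,1]$ and search depths $N_1,N_2,\dots$. We recall the Hilbert space form of two algorithms of Temlyakov [1].

**RWCGA** (Restricted Weak Chebyshev Greedy Algorithm). Start from $f_0:=f$. Step $m$ has three parts.

1) Choose any $\varphi_m\in\mathcal D(N_m)$ with
$$\langle f_{m-1},\varphi_m\rangle\ge t\max_{g\in\mathcal D(N_m)}\langle f_{m-1},g\rangle .$$

2) Let $G_m$ be the orthogonal projection of $f$ onto $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$.

3) Put $f_m:=f-G_m$.

**RAWCGA** (the approximate version). Tolerances $\delta_m,\eta_m\in[0,1]$ are given. In 1), the residual $f_{m-1}$ may be replaced by any $y$ with
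$$\|y\|\le1,\qquad \langle y,f_{m-1}\rangle\ge(1-\delta_{m-1})\|f_{m-1}\|.$$
In 2), any $G_m\in\Phi_m$ with $\|f-G_m\|\le(1+\eta_m)\,d(f,\Phi_m)$ is allowed.

The rate of the RWCGA was studied in [1] on the classes
$$A_1^b(K,\mathcal D):=\{f:\ d(f,A_1(\mathcal D(n)))\le Kn^{-b},\ n=1,2,\dots\},\qquad b,K>0 .$$

**Theorem 1.1** (Temlyakov [1]). *If $N_m\ge C_1m^{1/(2b)}$, then the RWCGA satisfies $\|f_m\|\le C_2m^{-1/2}$ for all $f\in A_1^b(K,\mathcal D)$. The constants do not depend on $f$ or $m$.*

This theorem concerns functions that can be approximated with controlled coefficients. No such control appears in the benchmark for best dictionaries proposed in [1], the $(N,m)$-entropy numbers
$$\epsilon_{N,m}(F):=\inf_{\#\mathcal G\le N}\ \sup_{f\in F}\sigma_m(f,\mathcal G).$$
Here $\sigma_m(f,\mathcal G)$ is the error of best $m$-term approximation from $\mathcal G$. A particular dictionary may be ill-conditioned, but polynomial depth search leaves room to repair it. For instance, if two elements are nearly parallel, we can add their normalized difference. We ask whether a repair that preserves the rate is always possible.

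Call an $m$-term approximant $\sum_{j\le m}c_jg_j$ of $f$, with $\|g_j\|\le1$, *$\kappa$-stable* if
$$\sum_{j\le m}|c_j|\le\kappa\, m^{1/2}\|f\|. \tag{1.1}$$
This follows from $\sum c_j^2\le\kappa^2\|f\|^2$. It therefore holds for:

- matching pursuit $f_m=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m$ with any selection rule, where $\kappa=1$;
- $m$-term subsums of a frame expansion, where $\kappa$ depends on the frame bounds;
- orthogonal projection onto elements whose Gram matrix has least eigenvalue at least $\kappa^{-2}$.

Our main result shows that (1.1) can cost a third of the exponent, however the dictionary is redesigned. As usual, $\epsilon_m(F)$ is the infimum of the radii for which $2^m$ balls cover $F$.

**Theorem 1.2.** *There is a dictionary $\mathcal D$ of unit vectors in $H$ such that for every $r>0$ there is a compact set $F\subset H$ with the following properties.*

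*(a) $\epsilon_m(F)\asymp m^{-r}$.*

*(b) For every $t\in(0,1]$ and every $f\in F$, every realization of the RWCGA for $\mathcal D$ with $N_m=m^{33}$ satisfies*
$$\|f_m\|\le C(r,t)\,m^{-r}.$$

*(c) Let $A,\kappa\ge1$ and $m\ge m_0(A,\kappa)$. For every set $\mathcal G$ of at most $m^A$ elements of the unit ball there is $f\in F$ such that every $\kappa$-stable $m$-term approximant $G$ of $f$ from $\mathcal G$ satisfies*
$$\|f-G\|\ge\tfrac14\,m^{-2r/3}.$$

*(d) If $r\le3/4$, then no positive multiple of $F$ is contained in $A_1^b(K,\mathcal D')$, for any dictionary $\mathcal D'$ and any $b,K>0$.*

For $r=3/4$, the RWCGA thus converges faster than Theorem 1.1 guarantees, on a set that meets the hypothesis of that theorem for no dictionary. The next result makes no assumption on coefficients.

**Theorem 1.3.** *Let $F$ be the set constructed for Theorem 1.2, and let $t\in(0,1)$ and $A,\kappa\ge1$. Suppose that for all $l$*
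$$N_l\le(l+1)^A,\qquad \delta_l\ge\frac1{\kappa(l+1)},$$
*and let the $\eta_l$ be arbitrary. Then for every dictionary and every $m\ge m_0(A,\kappa,t)$ there are $f\in F$ and a realization of the RAWCGA with $\|f_m\|\ge\frac14m^{-2r/3}$.*

We now discuss earlier work. Polynomial depth search is due to Donoho [2]. His hypercube argument (see [3, Theorem 2.2]) applies to our set, so no dictionary with polynomial depth improves the exponent $r$ in (b). Matching pursuit is known to be slower than the orthogonal greedy algorithm for certain fixed dictionaries [4]. In (c), by contrast, the stable method chooses its own dictionary. Elbrächter and Petersen [5] use large almost orthogonal families to separate dictionaries with controlled coefficients from compositional methods. Here both sides of the comparison are dictionaries.

The closest work is that of Kelner, Koehler, Meka and Rohatgi [6] on sparse linear regression. Given $n$ vectors, they ask how many unit vectors are needed to have correlation at least $\alpha$ with every $M$-sparse combination of the given ones. Orthonormalizing all $M$-element subsets gives $M\binom nM$ vectors for $\alpha=M^{-1/2}$. For fixed $M$ they obtain $O(n^{M-1/2})$ vectors with $1/\alpha=O(M^{3/2}\log n)$. Corollary 2.4 below shows that, when $M$ is a small fixed power of $n$, as many as $n^{c\ln\ln n}$ vectors can be necessary even for $\alpha=M^{-3/4}$. It does not decide their question for arbitrarily small $\alpha=\alpha(M)$.

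## 2. Sparse vectors with small correlations

We identify a tensor $T\in(\mathbb R^q)^{\otimes d}$ with a function on $\{1,\dots,q\}^d$ and write $\|T\|$ for its Euclidean norm. Its *injective norm* is
$$\|T\|_\vee:=\max_{\|a_1\|=\dots=\|a_d\|=1}|\langle T,a_1\otimes\dots\otimes a_d\rangle| .$$
It has *border rank* at most $R$ if it is a limit of sums of $R$ product tensors [7].

Permutations $\pi$ of $\{1,\dots,dh\}$ act on $(\mathbb R^q)^{\otimes dh}$ by permuting the factors. Let
$$V_h(T):=\{\pi(T^{\otimes h}):\ \pi\in S_{dh}\}.$$
The border rank bounds the sparsity of this set, and the injective norm bounds its correlations with any set of moderate size.

**Theorem 2.1.** *Let $q\ge2$, and let $T\in(\mathbb R^q)^{\otimes d}$ have nonnegative entries and $\|T\|=1$.*

*(i) If $T$ has border rank at most $R$, then $\epsilon_{N,R^h}(V_h(T))=0$ for $N=(Rd)^{dh}$.*

*(ii) For every $\nu>\|T\|_\vee$ there are $c>0$ and $h_0$ with the following property. If $h\ge h_0$ and $\mathcal G$ is a set of at most $h^{ch}$ tensors in the unit ball, then some $v\in V_h(T)$ satisfies $\max_{g\in\mathcal G}|\langle v,g\rangle|\le\nu^h$.*

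For $u\in(\mathbb R^q)^{\otimes k}$ and $s\ge1$ define
$$u^{[s]}(x^1,\dots,x^s):=u(x^1)\cdots u(x^s).$$
We regard $u^{[s]}$ as an element of $(\mathbb R^{q^s})^{\otimes k}$ by grouping together the $i$th coordinates of $x^1,\dots,x^s$. Then
$$\langle u,g\rangle^s=\langle u^{[s]},g^{[s]}\rangle,\qquad(\pi u)^{[s]}=\pi(u^{[s]}).\tag{2.1}$$

We need two lemmas, both based on known arguments. The first is the multiplicativity of the injective norm for nonnegative tensors; see Zhu, Chen and Hayashi [8]. The second is a de Finetti type estimate in the spirit of [9].

**Lemma 2.2.** *If $T$ has nonnegative entries, then $\|T^{[s]}\|_\vee\le\|T\|_\vee^s$.*

*Proof.* Let $s\ge2$ and let $a_1,\dots,a_d\in\mathbb R^{q^s}$ be unit vectors. Write $a_i=(a_{i,1},\dots,a_{i,q})$ with $a_{i,j}\in\mathbb R^{q^{s-1}}$. Then
$$|\langle T^{[s]},\otimes_ia_i\rangle|\le\sum_xT(x)\,|\langle T^{[s-1]},\otimes_ia_{i,x_i}\rangle|\le\|T^{[s-1]}\|_\vee\sum_xT(x)\prod_i\|a_{i,x_i}\| .$$
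Each $(\|a_{i,j}\|)_{j\le q}$ is a unit vector, so the last sum is at most $\|T\|_\vee$. Induction on $s$ completes the proof. ∎

**Lemma 2.3.** *Let $u\in(\mathbb R^Q)^{\otimes k}$ have nonnegative entries, and let $\bar u$ be the average of $\pi u$ over $\pi\in S_k$. Then*
$$\|\bar u\|\le(k+1)^Q\max_{\|a\|=1}\langle u,a^{\otimes k}\rangle .$$

*Proof.* Denote the maximum by $B$. An orbit $O$ of $S_k$ in $\{1,\dots,Q\}^k$ is determined by its letter frequencies $p=(p_1,\dots,p_Q)$. Hence there are at most $(k+1)^Q$ orbits.

Put $a:=(\sqrt{p_j})_j$. The tensor $a^{\otimes k}$ takes a constant value $\omega>0$ on $O$, and $\omega^2\,\#O$ is the probability that $k$ independent letters with law $p$ have frequencies $p$. These are the most probable frequencies, so $\omega^2\,\#O\ge(k+1)^{-Q}$ (see [10, Section 11.1]). Since $u$ is nonnegative, $\omega\sum_{x\in O}u(x)\le B$. Therefore
$$\sum_{x\in O}\bar u(x)^2=\frac1{\#O}\Big(\sum_{x\in O}u(x)\Big)^2\le(k+1)^QB^2 .$$
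Summing over the orbits gives the result. ∎

*Proof of Theorem 2.1.* Put $k:=dh$ and $\mu:=\|T\|_\vee$.

(i) Let $T'$ be a sum of $R$ product tensors. After normalization, their factors form a set $\mathcal A\subset\mathbb R^q$ with $\#\mathcal A\le Rd$. Let $\mathcal G$ consist of all tensor products of $k$ vectors from $\mathcal A$. This set is invariant under permutations, and $\#\mathcal G\le(\#\mathcal A)^k$. Each $\pi(T'^{\otimes h})$ is a combination of at most $R^h$ of its elements. The distance from $\pi(T'^{\otimes h})$ to $\pi(T^{\otimes h})$ does not depend on $\pi$, and it tends to $0$ as $T'\to T$.

(ii) Let $s$ be even and put $u:=(T^{\otimes h})^{[s]}=(T^{[s]})^{\otimes h}$. For a unit vector $a$, Lemma 2.2 gives
$$\langle u,a^{\otimes k}\rangle=\langle T^{[s]},a^{\otimes d}\rangle^h\le\mu^{sh}.$$
Let $\pi$ be uniformly distributed on $S_k$. By (2.1) and Lemma 2.3, every $g$ in the unit ball satisfies
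$$\mathbb E\,\langle\pi(T^{\otimes h}),g\rangle^s=\langle\bar u,g^{[s]}\rangle\le(k+1)^{q^s}\mu^{sh}.$$
Summing over $g\in\mathcal G$, we find $v\in V_h(T)$ with
$$\max_{g\in\mathcal G}|\langle v,g\rangle|\le(\#\mathcal G)^{1/s}(k+1)^{q^s/s}\mu^h.\tag{2.2}$$
Take for $s$ the largest even integer with $q^s\le\sqrt h$. For large $h$ we have $s\ge\ln h/(3\ln q)$. If $\#\mathcal G\le h^{ch}$, the right side of (2.2) is then at most $(q^{3c}\mu)^he^{o(h)}$. It remains to choose $c$ with $q^{3c}\mu<\nu$. ∎

### Example

We need a tensor of border rank at most $R$ with $\|T\|_\vee^{-2}>R$. Identify $(\mathbb R^2)^{\otimes d}$ with the polynomials of degree at most one in each of $d$ variables, the monomials being orthonormal. Product tensors are then the polynomials $\prod_i(\alpha_i+\beta_ix_i)$. For $L\ge2$ let
$$P:=(x_1+\dots+x_L)+x_0(x_{L+1}+\dots+x_{2L}),\qquad T:=P/\sqrt{2L}.$$
The border rank is at most $3$, because
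$$P=\lim_{\varepsilon\to0}\frac1\varepsilon\Big[\prod_{i=1}^{L}(1+\varepsilon x_i)+x_0\prod_{i=L+1}^{2L}(1+\varepsilon x_i)-(1+x_0)\Big].\tag{2.3}$$
Only four factors occur here: $1$, $x$, $1+x$ and $1+\varepsilon x$.

We claim that
$$\|T\|_\vee^2\le\tfrac12(1-1/L)^{L-1}.\tag{2.4}$$
By Banach's theorem [11], a symmetric multilinear form on a Euclidean space attains its norm at a point where all its arguments coincide. Start from a maximizing product tensor. Apply this theorem to the factors $1,\dots,L$, and then to the factors $L+1,\dots,2L$. We may therefore assume that the factors in the first group all equal a unit vector $(\alpha,\beta)$, and those in the second group all equal a unit vector $(\alpha',\beta')$. The inner product with $P$ is then
$$L(\alpha\alpha')^{L-1}(\alpha_0\beta\alpha'+\beta_0\alpha\beta').$$
With $z:=\alpha^2\alpha'^2$, its square is at most
$$L^2z^{L-1}(\beta^2\alpha'^2+\alpha^2\beta'^2)\le L^2z^{L-1}(1-z)\le L(1-1/L)^{L-1}.$$
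This proves (2.4).

The bound (2.4) tends to $1/(2e)$, and $2e>3$. The example was suggested by a similar gap in the theory of algorithms, between the factor $e^k$ of color-coding [12] and the factor $2^k$ of methods based on cancellation [13].

From now on $L=12$, $d=25$ and $V_h:=V_h(T)$. Then
$$\|T\|_\vee^2\le\tfrac12(11/12)^{11}<0.1921<3^{-3/2}.\tag{2.5}$$

**Corollary 2.4.** *There are absolute constants $\gamma\in(3/4,1)$, $c>0$ and $h_0$ such that the following holds, with $M:=3^h$ and $X_h:=(\mathbb R^2)^{\otimes25h}$.*

*(i) For every $h\ge1$ there are $n=4^{25h}\le M^{32}$ unit vectors $g_1,\dots,g_n$ spanning $X_h$ such that every $v\in V_h$ is within $1/M$ of the span of $M$ of them.*

*(ii) Let $h\ge h_0$. For every set $\mathcal G$ of at most $M^{c\ln\ln M}$ elements of the unit ball of $X_h$ there is $v\in V_h$ with $\max_{g\in\mathcal G}|\langle v,g\rangle|\le\frac14M^{-\gamma}$.*

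*Proof.* For (i), use the proof of Theorem 2.1(i) with the four factors in (2.3). They include a basis of $\mathbb R^2$, and $4^{25}<3^{32}$. For (ii), inequality (2.5) allows us to choose $\gamma\in(3/4,1)$ and $\nu$ with $\|T\|_\vee<\nu<3^{-\gamma}$. Apply Theorem 2.1(ii), decreasing $c$ and increasing $h_0$ as needed. ∎

## 3. Rate of convergence of the RWCGA

We first define the set $F$. Fix $h\ge1$ and keep the notation of Corollary 2.4. For each $v\in V_h$ choose $S(v)\subset\{1,\dots,n\}$ with $\#S(v)=M$ such that the orthogonal projection $w(v)$ of $v$ onto $\operatorname{span}\{g_i:i\in S(v)\}$ satisfies $\|v-w(v)\|\le1/M$.

Adjoin orthonormal vectors $e_0,e_1,\dots,e_n$ orthogonal to $X_h$, and call the resulting space $H_h$. Let $U_h\subset H_h$ consist of all vectors
$$u=w(v)+\theta\Big(e_0+M^{-1/2}\sum_{i\in S(v)}\xi_ie_i\Big),\qquad v\in V_h,\quad\xi_i=\pm1,\quad\theta\in\{1,1/M\}.\tag{3.1}$$
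Then $\|u\|\le2$. The extra coordinates will lead the algorithm to the set $S(v)$.

Realize the spaces $H_h$ as mutually orthogonal subspaces of $H$ whose sum has an infinite-dimensional orthogonal complement $H_0$. Put
$$F:=\{0\}\cup\bigcup_{h\ge1}3^{-rh}U_h .$$
Each $U_h$ is finite, so $F$ is compact.

*Proof of Theorem 1.2(a).* We have $\#U_h\le2\,(25h)!\,2^M\le2^{CM}$. Hence the first $h$ layers of $F$ contain at most $2^{C'M}$ points. The rest of $F$ lies in a ball of radius $2M^{-r}$. This gives the upper bound.

The cube $\{\pm1\}^M$ contains $2^{c'M}$ points with mutual Hamming distances at least $M/4$, where $c'>0$ is absolute. Fix $v$ and take $\theta=1$ in (3.1). We obtain $2^{c'M}$ points of $F$ at mutual distance at least $M^{-r}$. This gives the lower bound. ∎

*Proof of Theorem 1.2(b).* We first choose two parameters $\varepsilon,\zeta>0$ for each $h$. Put $z_i:=e_i+\varepsilon g_i$ for $1\le i\le n$. Consider $u$ as in (3.1), and write $S:=S(v)$.

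*Choice of $\varepsilon$.* For $J\subsetneq S$ let $u_J$ be the component of $u$ orthogonal to $e_0$ and to all $z_i$, $i\in J$. As $\varepsilon\to0$, these vectors tend to an orthonormal system. Hence $|\langle u_J,z_i\rangle|$ tends to $\theta M^{-1/2}$ for $i\in S\setminus J$, and to $0$ for all other $i$. There are finitely many pairs $(u,J)$. So we can fix $\varepsilon>0$ such that, for all of them,
$$|\langle u_J,z_i\rangle|<\frac1h\max_{j\in S\setminus J}|\langle u_J,z_j\rangle|,\qquad i\notin S\setminus J.\tag{3.2}$$

*Choice of $\zeta$.* Let $E:=\operatorname{span}(\{e_0\}\cup\{z_i,e_i:i\in S\})$. Since $g_i=(z_i-e_i)/\varepsilon$, we have $u\in E$. For $J\subset S$ let $u^J$ be the component of $u$ orthogonal to $e_0$, to all $z_i$ with $i\in S$, and to all $e_i$ with $i\in J$.

Then $u^J\in E$. Consequently $u^S=0$, and $\langle u^J,e_i\rangle=0$ for $i\notin S\setminus J$. If $u^J\ne0$, it cannot be orthogonal to all of $E$, so $\langle u^J,e_j\rangle\ne0$ for some $j\in S\setminus J$. Again by finiteness, we can fix $\zeta>0$ such that, whenever $u^J\neq0$,
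$$\zeta\,|\langle u^J,z_i\rangle|<\frac1h\max_{j\in S\setminus J}|\langle u^J,e_j\rangle|,\qquad1\le i\le n.\tag{3.3}$$

*The dictionary.* Put
$$y_i:=\frac{e_0+\zeta z_i}{\rho},\qquad\rho:=\big(1+\zeta^2(1+\varepsilon^2)\big)^{1/2}.$$
The unit vectors $e_0,y_1,\dots,y_n,e_1,\dots,e_n$ span $H_h$. With $N_m=m^{33}$, set
$$\psi_{N_M}:=e_0,\qquad\psi_{N_M+i}:=y_i,\qquad\psi_{N_{2M}+i}:=e_i\qquad(1\le i\le n).$$
We have $n\le M^{32}\le N_{m+1}-N_m$ for $m\ge M$. Thus $e_0$ becomes available at step $M$, all the $y_i$ at step $M+1$, and $e_1,\dots,e_n$ at step $2M+1$. The positions used lie in $[N_M,N_{3M})$, so different values of $h$ do not conflict. Infinitely many positions remain free, and we fill them with an orthonormal basis of $H_0$. This defines $\mathcal D$, which depends on neither $r$ nor $t$.

*The algorithm.* Let $f=M^{-r}u$ with $u\in U_h$. Every element of $\mathcal D$ lies in $H_h$ or is orthogonal to $H_h$. So the residuals stay in $H_h$, and selecting an element outside $H_h$ does not change them. Suppose first that $h>1/t$. Up to signs, every realization proceeds as follows.

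- At step $M$ it selects $e_0$, the only available element not orthogonal to $f$.
- At steps $M+1,\dots,2M$ it selects the $y_i$, $i\in S$, in some order. Indeed, if those with $i\in J\subsetneq S$ have been selected, the residual is $M^{-r}u_J$. Since $\langle u_J,y_i\rangle=(\zeta/\rho)\langle u_J,z_i\rangle$, inequality (3.2) forces the next index to lie in $S\setminus J$.
- From step $2M+1$ on, the residual has the form $M^{-r}u^J$. While it is nonzero, (3.3) forces the selection of some $e_j$ with $j\in S\setminus J$.

Therefore $f_m=0$ for $m\ge3M$. For $m<3M$ we have $\|f_m\|\le2M^{-r}\le2\cdot3^rm^{-r}$.

There remain the finitely many $h\le1/t$. From step $2M+1$ on, the available elements span $H_h$. While the residual is nonzero, each step then increases $\dim(\Phi_m\cap H_h)$. So $f_m=0$ for $m\ge2M+\dim H_h$, and these values of $h$ affect only the constant $C(r,t)$. ∎

## 4. Lower bounds for stable methods and for the RAWCGA

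All the lower bounds follow from one property of $F$. The constants $\gamma>3/4$ and $c$ are those of Corollary 2.4.

**Lemma 4.1.** *Let $M$ be a power of $3$ exceeding an absolute constant. For every set $\mathcal G$ of at most $M^{c\ln\ln M}$ elements of the unit ball of $H$ there is $f\in F$ with*
$$\tfrac12M^{-r}\le\|f\|\le2M^{-r},\qquad\max_{g\in\mathcal G}|\langle f,g\rangle|\le M^{-\gamma}\|f\|.$$
*In particular, for all $g_j\in\mathcal G$ and all real $c_j$,*
$$\Big\|f-\sum_jc_jg_j\Big\|\ge\|f\|-M^{-\gamma}\sum_j|c_j|.\tag{4.1}$$

*Proof.* Apply Corollary 2.4(ii) to the orthogonal projections of the elements of $\mathcal G$ onto $X_h$. Take the resulting $v$, and let $u$ be given by (3.1) with $\theta=1/M$. Then $\|u-v\|\le2/M$. Since $\gamma<1$, for large $M$ we have $\|u\|\ge1/2$ and
$$|\langle u,g\rangle|\le\tfrac14M^{-\gamma}+2/M\le M^{-\gamma}\|u\|,\qquad g\in\mathcal G .$$
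Put $f:=M^{-r}u$. To obtain (4.1), take the inner product with $f/\|f\|$. ∎

*Proof of Theorem 1.2(c).* Let $M$ be the power of $3$ with
$$m^{2/3}/3<M\le m^{2/3}.\tag{4.2}$$
Since $\gamma>3/4$,
$$m^{1/2}M^{-\gamma}\to0\qquad(m\to\infty).\tag{4.3}$$
For large $m$ we therefore have both $m^A\le M^{c\ln\ln M}$ and $\kappa m^{1/2}M^{-\gamma}\le1/2$. Take $f$ from Lemma 4.1. By (1.1) and (4.1),
$$\|f-G\|\ge\tfrac12\|f\|\ge\tfrac14M^{-r}\ge\tfrac14m^{-2r/3}.\qquad∎$$

*Proof of Theorem 1.2(d).* Suppose that $F\subset\lambda A_1^b(K,\mathcal D')$ for some $\lambda>0$. Fix an integer $p$ with $pb>r$. For large $M$, apply Lemma 4.1 with $\mathcal G=\mathcal D'(M^p)$. By (4.1),
$$\tfrac12M^{-r}-\lambda M^{-\gamma}\le d\big(f,\lambda A_1(\mathcal D'(M^p))\big)\le\lambda KM^{-pb}.$$
This fails as $M\to\infty$, because $r<\gamma$ and $r<pb$. ∎

*Proof of Theorem 1.3.* Denote the dictionary by $\mathcal D'$. For $l\le m$ let $\chi_l$ be an element of largest norm in $\mathcal D'(N_l)$. Let $P_l$ be the orthogonal projection onto $\operatorname{span}\{\chi_1,\dots,\chi_l\}$, with $P_0=0$. These objects do not depend on $f$.

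Let $\mathcal G$ consist of an orthonormal basis of the range of $P_m$, together with all vectors
$$(I-P_{l-1})g/\|g\|,\qquad 0\ne g\in\mathcal D'(N_l),\quad l\le m .$$
Then $\#\mathcal G\le m+2m(m+1)^A$. Define $M$ by (4.2), and take $f$ from Lemma 4.1. We show that, for large $m$, the choices $\varphi_l=\chi_l$ and $G_l=P_lf$, $l\le m$, are the first $m$ steps of a realization of the RAWCGA.

Put $f_l:=f-P_lf$. By (4.3), $\|P_lf\|\le m^{1/2}M^{-\gamma}\|f\|\le\|f\|/2$ for large $m$. Hence
$$\|f_l\|\ge\tfrac12\|f\|\ge\tfrac14m^{-2r/3},\qquad l\le m.\tag{4.4}$$
Fix $l$ and put $x:=f_{l-1}/\|f_{l-1}\|$. Since $\langle f_{l-1},g\rangle=\langle f,(I-P_{l-1})g\rangle$, we have
$$|\langle x,g\rangle|\le2M^{-\gamma}\|g\|,\qquad g\in\mathcal D'(N_l).$$

If $\chi_l=0$, it is the only possible selection. Otherwise let
$$\beta:=(\kappa m)^{-1/2}<1,\qquad y:=x+\beta\,\chi_l/\|\chi_l\| .$$
The angle between $x$ and $y$ is acute, and its sine is at most $\beta$. So
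$$\langle y/\|y\|,x\rangle\ge\sqrt{1-\beta^2}\ge1-\beta^2\ge1-\delta_{l-1},$$
and $y/\|y\|$ is an admissible replacement for the residual. Moreover,
$$\langle y,\chi_l\rangle\ge(\beta-2M^{-\gamma})\|\chi_l\|,\qquad\max_{g\in\mathcal D'(N_l)}\langle y,g\rangle\le(\beta+2M^{-\gamma})\|\chi_l\| .$$
By (4.3), the ratio of these two bounds tends to $1$, so it exceeds $t$ for large $m$. Thus $\chi_l$ is an admissible selection. The exact projection $P_lf$ is admissible for every $\eta_l$. Now (4.4) proves the theorem. ∎

## 5. Further remarks

The gap also occurs for convex sets.

**Corollary 5.1.** *Let $0<r\le1/2$, and let $\widetilde F$ be the closed convex hull of $F\cup(-F)$. Then $\sigma_m(f,\mathcal D(m^{33}))\le5m^{-r}$ for all $f\in\widetilde F$, while conclusions (c) and (d) of Theorem 1.2 hold for $\widetilde F$.*

*Proof.* The lower bounds are inherited from $F$. For the upper bound we use Maurey's sampling argument. By continuity, it suffices to consider finite sums
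$$f=\sum_h\lambda_hM_h^{-r}u_h,\qquad M_h=3^h,\quad\lambda_h>0,\quad\sum_h\lambda_h\le1,\quad u_h\in\operatorname{conv}(\pm U_h).$$
By Section 3, each element of $U_h$ is a combination of at most $3M_h$ elements of $\mathcal D(N_{3M_h})$.

Put $j_h:=\lfloor\lambda_hm/(3M_h)\rfloor$. If $j_h=0$, approximate $u_h$ by $0$. Otherwise $3M_h\le m$, and independent sampling gives an average of $j_h$ elements of $\pm U_h$ within $2j_h^{-1/2}$ of $u_h$. In both cases the squared error is at most
$$4\min\Big(1,\frac{6M_h}{\lambda_hm}\Big)\le4\Big(\frac{6M_h}{\lambda_hm}\Big)^{2r}.$$
Altogether at most $m$ elements of $\mathcal D(N_m)$ are used. The spaces $H_h$ are orthogonal, so the total squared error is at most $24\,m^{-2r}\sum_h\lambda_h^{2-2r}\le24\,m^{-2r}$. ∎

We do not claim that the ratio $2/3$ is optimal. Taking $L$ large in the Example replaces it by any number greater than $\ln3/\ln(2e)=0.648\ldots$, at the cost of a larger depth exponent in Theorem 1.2(b). We do not know whether the ratio can be made arbitrarily small, or whether stable methods with polynomial depth always retain a fixed fraction of the exponent.
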